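# The Least Bias of Non-Negative Risk Estimators in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *positive-unlabeled* (PU) learning, the unbiased estimate of the risk on the negative class can fall below zero. Kiryo et al. clipped it at zero and proved that the resulting bias is exponentially small when the true value is at least some margin $\alpha$. We determine how far this guarantee can be improved. Let $\sigma$ be the worst-case standard error near zero, with $\sigma\ll\alpha\ll1$. The worst-case bias of clipping is $\sigma\exp\{-(1/2+o(1))\alpha^2/\sigma^2\}$. The least worst-case bias over *all* non-negative estimators is $\sigma\exp\{-(\pi^2/8+o(1))\alpha^2/\sigma^2\}$. Hence the exponent can be multiplied by exactly $\pi^2/4\approx2.47$, and we give an explicit estimator that does so. The gain disappears if the estimator must work for every margin, or if its *mean squared error* may never exceed that of the unbiased estimator. Under either requirement, clipping has the optimal exponent.

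## 1 Introduction

*Unbiased PU learning* [2, 3] estimates the classification risk from positive (P) and unlabeled (U) data. The risk on the negative (N) class is written as a difference of two expectations, so its empirical version can be negative. Kiryo, Niu, du Plessis and Sugiyama [1] linked this to overfitting and proposed *non-negative PU* (nnPU) *learning*, which clips the difference at zero. They showed that the bias decays exponentially under a margin assumption, and that the mean squared error (MSE) decreases under further conditions.

Such corrections are now used with complementary labels [4], two unlabeled datasets [5] and similarity-confidence data [6]; see [7] for a recent survey. Lu et al. [5] extended the bias bound to all non-negative Lipschitz corrections that leave non-negative values unchanged. None of those corrections has smaller bias than clipping. To our knowledge, neither an estimator with a better exponent nor a lower bound on the bias of arbitrary non-negative estimators has been given.

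Non-negativity and unbiasedness are known to conflict in other settings. With unbounded observations they are incompatible, even under a known margin [8]. With bounded observations and a margin, *Bernoulli factories* reconcile them by drawing a random, unbounded number of samples [8, 9, 10]. For Laplace noise and no margin, the worst-case bias of non-negative post-processing is bounded away from zero, and a shifted clip improves on the plain one [11]. These results do not give the least bias at a fixed sample size under a margin. Nor do bias-variance inequalities [12], since we place no limit on the variance.

In this paper, we find the exponent of that least bias. Table 1 summarizes the results. The improved estimator is close to a smoothed clip. It carries a small correction of varying sign, whose expectation cancels almost all of the bias. The matching lower bound covers every non-negative statistic of the data.

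**Table 1.** The best constant $c$ in a worst-case bias of $\sigma\exp\{-(c+o(1))\alpha^2/\sigma^2\}$.

| Non-negative estimators allowed | $c$ | Result |
|---|---|---|
| Clipping [1] and the corrections of [5] | $1/2$ | Lemma 1 |
| All, with $\alpha$ known | $\pi^2/8$ | Theorem 2 |
| All with no larger MSE than the unbiased estimator (symmetric loss) | $1/2$ | Theorem 4 |
| All, with $\alpha$ unknown | $1/2$ | Theorem 5 |

The proofs borrow several ideas. Estimating a smooth approximation of the target without bias goes back to [13, 14]. One-sided filters with a prescribed gain come from prediction theory [15]. Theorem 4 uses a differential inequality in the manner of Hodges and Lehmann [16]. Theorem 5 uses a Phragmén–Lindelöf argument like the one behind Hardy's uncertainty principle [17].

Section 2 reviews nnPU learning, Section 3 constructs the estimator, and Section 4 states the results. Section 5 concludes.

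## 2 Non-negative PU learning

This section fixes the setting and recalls the guarantee to be improved.

**Problem settings.** The class prior $\pi_{\rm p}\in(0,1)$ is fixed and known, and $\pi_{\rm n}=1-\pi_{\rm p}$. Without a subscript, $\pi$ is $3.14\ldots$. The class-conditional distributions $P_{\rm p}$ and $P_{\rm n}$ are arbitrary. We observe $n_{\rm p}$ points from $P_{\rm p}$ and $n_{\rm u}$ points from $\pi_{\rm p}P_{\rm p}+\pi_{\rm n}P_{\rm n}$, all independent. Let $n=\min\{n_{\rm p},n_{\rm u}\}$.

Fix a decision function $g$ and a loss $\ell$ with values in $[0,1]$. For the lower bounds only, assume that $\ell(g(\cdot),-1)$ takes both values $0$ and $1$. For the zero-one loss, this holds whenever $g$ takes both signs.

Let $R^\pm_{\rm p},R^\pm_{\rm n},R^\pm_{\rm u}$ be the means of $\ell(g(X),\pm1)$ under the P, N and U distributions, and let hats denote sample means. Write
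$$q=R^-_{\rm p},\qquad m=R^-_{\rm u},\qquad r=m-\pi_{\rm p}q=\pi_{\rm n}R^-_{\rm n}\ge0 .$$
The risk is $R=\pi_{\rm p}R_{\rm p}^++r$.

**Risk estimators.** Let $A=\pi_{\rm p}\widehat R^+_{\rm p}$, $B=\widehat R^-_{\rm u}-\pi_{\rm p}\widehat R^-_{\rm p}$ and $B_\pm=\max\{0,\pm B\}$. The unbiased and nnPU estimators are
$$\widehat R=A+B,\qquad \widetilde R=A+B_+ .$$
We call $A+T$ a *non-negative risk estimator* if $T\ge0$ is any statistic of the data, possibly randomized. As in [1], the sign constraint is on the estimate of the N part. The bias and the worst-case bias at margin $\alpha$ are
$$b=\mathbb E[T]-r,\qquad \mathfrak B_\alpha(T)=\sup_{(P_{\rm p},P_{\rm n}):\,r\ge\alpha}|b| .$$
Theorem 2 of [1] gives
$$\mathfrak B_\alpha(B_+)\le\pi_{\rm p}\exp\Big(-\frac{2\alpha^2}{\pi_{\rm p}^2/n_{\rm p}+1/n_{\rm u}}\Big).\tag{1}$$
The hypothesis is printed there as $R_{\rm n}^-\ge\alpha$, but the proof uses $r\ge\alpha$, which is also the normalization of [5].

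The natural scale is $\sigma$, defined by
$$v(q,m)=\frac{\pi_{\rm p}^2q(1-q)}{n_{\rm p}}+\frac{m(1-m)}{n_{\rm u}},\qquad \sigma^2=\max_{0\le q\le1}v(q,\pi_{\rm p}q).$$
For binary losses, $v$ is the variance of $B$. We have $\sigma^2\asymp1/n$ and
$$v(q,m)\le\sigma^2+|m-\pi_{\rm p}q|/n_{\rm u}.\tag{2}$$
All asymptotic statements refer to an arbitrary sequence of $(n_{\rm p},n_{\rm u},\alpha)$ with
$$\alpha\to0,\qquad\alpha/\sigma\to\infty.\tag{3}$$
The ratio $n_{\rm u}/n_{\rm p}$ is unrestricted, and both limits may be arbitrarily slow.

**Justification.** An exponentially small bias is invisible in a single estimate, but it survives averaging. The large-scale algorithm of [1] is based on the average of $\widetilde R$ over mini-batches. Read $(n_{\rm p},n_{\rm u})$ as the batch sizes. Over $N$ independent batches, the standard error falls to $O(\sigma/\sqrt N)$ while the bias is unchanged. Thus $\mathfrak B_\alpha$ determines how large the batches must be for a given accuracy.

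## 3 Bias cancellation

This section constructs an estimator with the optimal exponent.

### 3.1 Motivation

If $T\ge B$ and $T\ge0$, then $T\ge B_+$, and $T$ is at least as biased as clipping. An improvement therefore needs a correction $T-B$ that takes both signs.

The following heuristic explains the construction. Suppose $B\sim\mathcal N(r,1)$ with $r\ge a$. Taking expectations multiplies frequency $\omega$ of the correction by $e^{-\omega^2/2}$. A filter with exactly this gain cannot be supported on a half-line. If the gain is floored at $e^{-H^2/2}$ for $|\omega|\ge H$, it can be. The *minimum-phase* filter with the floored gain is supported on $[0,\infty)$ and resembles a unit Gaussian centered at
$$\frac2\pi\int_0^\infty\frac{\min\{\omega^2,H^2\}}{2\omega^2}\,d\omega=\frac{2H}{\pi}.$$

Average the shifted ramps $(a-r-t)_+$ over $t$ with this filter. The result vanishes for $r\ge a$, yet it resembles a smoothed ramp with its kink at $a-2H/\pi$. Discarding the frequencies above $H$ costs about $e^{-H^2/2}$. What remains is the expectation of a correction that is itself close to a ramp. This correction restores non-negativity as long as the kink lies to the right of zero. Hence we may take $H\approx\pi a/2$, for a bias of about $e^{-\pi^2a^2/8}$.

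### 3.2 The correction

Fix $\epsilon\in(0,1/2)$ and set
$$s=\frac{\sigma}{1-\epsilon},\qquad a=\frac\alpha s,\qquad H=\frac\pi2(a-1),\qquad W=\frac2s .$$
We replace the ramp by the tent $f(x)=(W-|x-a+W|)_+$, which vanishes for $x\ge a$. It satisfies $f(x)=\int\hat f(\omega)e^{i\omega x}d\omega$ with
$$\hat f(\omega)=\frac{1-\cos W\omega}{\pi\omega^2}\,e^{i\omega(W-a)} .$$
The filter is specified by
$$\Phi(\omega)=-\frac{\omega^2}2+\frac i\pi\big(\omega+(1-\omega^2)\operatorname{artanh}\omega\big),\qquad|\omega|<1.\tag{4}$$
If $K\sim{\rm Bin}(l,q)$, a nearly unbiased estimator of $e^{qz}$ is
$$\Lambda_{l,K}(z)=\sum_{j=0}^K\frac{K(K-1)\cdots(K-j+1)}{l(l-1)\cdots(l-j+1)}\,\frac{z^j}{j!}.$$
Given $K$ ones among $l_{\rm p}$ P bits and $M$ ones among $l_{\rm u}$ U bits, define
$$h=s\int_{-H}^H\hat f(\omega)\,e^{H^2\Phi(\omega/H)}\,\Lambda_{l_{\rm u},M}\Big(\frac{i\omega}s\Big)\Lambda_{l_{\rm p},K}\Big(-\frac{i\pi_{\rm p}\omega}s\Big)\,d\omega.\tag{5}$$
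This number is real, since the integrand at $-\omega$ is the conjugate of the integrand at $\omega$.

### 3.3 Implementation

The correction is designed for binary losses and for small $r$, where the variance is at most about $\sigma^2$. Algorithm 1 reduces the general case to this one by random rounding and a pilot test.

**Algorithm 1.** Non-negative estimation with bias cancellation.

1. Replace each observed loss $\ell(g(x),-1)$ by an independent bit with that mean.
2. From the first $l_{\rm p}=\lceil(1-\epsilon)n_{\rm p}\rceil$ P bits and the first $l_{\rm u}=\lceil(1-\epsilon)n_{\rm u}\rceil$ U bits, compute $h$ and $B_1=M/l_{\rm u}-\pi_{\rm p}K/l_{\rm p}$.
3. From the remaining bits, compute the analogous difference $B_0$.
4. If $B_0\le\sqrt\alpha$ and $|B_1|\le3\sqrt\alpha$, output $(B_1+h)_+$. Otherwise output $(B_1)_+$.

Let $T^*$ be the expected output given the data. It is non-negative and has the same bias as a single run.

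## 4 Theoretical analyses

We now state the results. The proofs are in the appendix.

### 4.1 Bias

We begin with the exact exponent of clipping.

**Lemma 1.** *Under (3), $\mathfrak B_\alpha(B_+)=\sigma\exp\{-(1/2+o(1))\alpha^2/\sigma^2\}$.*

If $n_{\rm u}/n_{\rm p}\to\infty$, then $\sigma^2\sim\pi_{\rm p}^2/(4n_{\rm p})$, and this exponent agrees with (1). In that case, a better exponent requires a different estimator.

**Theorem 2 (Least bias).** *Under (3),*
$$\inf_{T\ge0}\mathfrak B_\alpha(T)=\sigma\exp\Big\{-\Big(\frac{\pi^2}8+o(1)\Big)\frac{\alpha^2}{\sigma^2}\Big\}.$$
*The estimator $T^*$ attains this exponent if $\epsilon\to0$ slowly enough. Moreover, $\mathbb E[(T^*-B)^2]$ is then $o(\sigma^2)$ uniformly over $r\ge\alpha$, and $O(\sigma^2)$ uniformly over $r\ge0$.*

The second claim shows that the cancellation does not inflate the variance to first order. It also shows that $T^*$ keeps the rate $n^{-1/2}$ when the margin assumption fails.

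For an average of $N$ mini-batches, the worst-case bias falls below $\sigma/\sqrt N$ at $\alpha^2/\sigma^2\sim\log N$ with clipping, and at $\alpha^2/\sigma^2\sim(4/\pi^2)\log N$ with $T^*$. Batches can therefore be smaller by the factor $\pi^2/4$, and by no larger factor.

The lower bound already holds in a small submodel. Take two inputs at which $\ell(g(\cdot),-1)$ equals $0$ and $1$, and call a pair $(P_{\rm p},P_{\rm n})$ supported on them a *binary model*. Every $(q,m)$ with $q\in[0,1]$ and $0\le r\le\pi_{\rm n}$ arises in this way.

Let $q_*$ attain the maximum defining $\sigma^2$. For fixed $\epsilon$, define the *base point* $(q_0,m_0)$ by $q_0=(1-\epsilon)q_*+\epsilon/2$ and $m_0=\pi_{\rm p}q_0$. Both coordinates stay away from $0$ and $1$. By concavity, $\sigma_0^2=v(q_0,m_0)$ lies in $[(1-\epsilon)\sigma^2,\sigma^2]$.

**Lemma 3.** *Under (3), for every $T\ge0$ there is a binary model with $|q-q_0|\le\sqrt\alpha$, $|m-m_0|\le\sqrt\alpha$ and $r\ge\alpha$ at which*
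$$|b|\ge\sigma\exp\{-(\pi^2/8+o(1))\alpha^2/\sigma_0^2\}.$$

The proof takes a signed combination of square roots of likelihoods with $r\ge\alpha$, and squares it. The square is a non-negative measure and also a signed mixture of models with $r\ge\alpha$. We choose the coefficients by approximately inverting the filter of Section 3, so that $B$ has a negative integral under this measure. Since $T$ cannot have a negative integral, some model in the mixture must carry bias.

### 4.2 Mean squared error

Theorem 3 of [1] proves that clipping reduces the MSE for symmetric losses, assuming a margin and an almost-sure bound on the deviation of the U sample. We remove both assumptions. We then show that a guarantee of this kind excludes any better bias exponent.

**Theorem 4 (MSE reduction and its price).** *Assume $\ell(t,+1)+\ell(t,-1)=1$.*

*(a) For all distributions and sample sizes,*
$${\rm MSE}(\widehat R)-{\rm MSE}(\widetilde R)\ge\mathbb E[B_-^2]+2r\,\mathbb E[B_-]\ge0 .$$

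*(b) Under (3), suppose $T\ge0$ and ${\rm MSE}(A+T)\le{\rm MSE}(\widehat R)$ whenever $r\ge\alpha$. Then*
$$\mathfrak B_\alpha(T)\ge\sigma\exp\{-(1/2+o(1))\alpha^2/\sigma^2\}.$$

By Theorem 2, the MSE of $A+T^*$ exceeds that of $\widehat R$ by at most $o(\sigma^2)$ when $r\ge\alpha$. This vanishing allowance is enough to raise the constant from $1/2$ to $\pi^2/8$.

### 4.3 Unknown margin

Clipping does not use $\alpha$, whereas $T^*$ does. The gain depends on that knowledge.

**Theorem 5 (No adaptation).** *There is an absolute constant $C$ with the following property. Fix $L\ge2$ and $\kappa>0$. Suppose that along a sequence satisfying (3), some $T\ge0$ obeys*
$$\mathfrak B_{\alpha'}(T)\le\sigma\exp\Big(-\kappa\,\frac{\alpha'^2}{2\sigma^2}\Big)\quad\text{for all }\alpha'\in[\alpha,L\alpha].$$
*Then $\kappa\le1+C/\log L$.*

In particular, no non-negative estimator satisfies (1) for all margins and sample sizes with the constant $2$ replaced by some $c>2$, whatever the constant prefactor. Indeed, with $n_{\rm u}=n_{\rm p}^2$ and $\alpha=n_{\rm p}^{-1/4}$, such a bound would give the hypothesis of Theorem 5 for every $L$ and every $\kappa<c/2$.

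## 5 Conclusions

We determined how much bias the non-negativity constraint forces in PU risk estimation. With a known margin, the exponent of clipping can be multiplied by $\pi^2/4$ and no more. Without that knowledge, or with a guaranteed MSE reduction, it cannot be improved. The exponents are asymptotic and concern the evaluation of a fixed classifier; we make no claim that $T^*$ is a better training objective. The exact exponent at a fixed margin and the sharp dependence on $L$ in Theorem 5 remain open.

## A Proofs

Unless called absolute, constants $c,C>0$ may depend on $\pi_{\rm p}$ and on parameters held fixed along (3). In lower bounds we average out any randomization in $T$, which preserves the bias and does not increase the MSE. We may also assume that $T$ is finite, since otherwise the bias is infinite.

### A.1 Preliminaries

**Moderate deviations.** We use Kolmogorov's exponential bounds [18, Section 5.2]. Let $S$ be a sum of independent centered variables bounded by $u$, with variance $v$. If $y>0$, $y^2/v\to\infty$ and $uy/v\to0$, then $\Pr\{S\ge y\}=\exp\{-(1+o(1))y^2/(2v)\}$.

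Take $u=1/n$. For binary models within $o(1)$ of the base point and with $r=\alpha+O(\sigma)$, this gives
$$\Pr\{B\le-\sigma\}=\exp\{-(1/2+o(1))\alpha^2/\sigma_0^2\}.\tag{6}$$

**One-sided filters.** For real $k\in L^1(0,\infty)$, $\beta\in\mathbb R$ and $H>0$, define
$$\Phi_k(\omega)=\int_0^\infty(e^{i\omega x}-1)k(x)\,dx,\qquad \nu_{k,\beta,H}=e^{-\beta\int k}\sum_{j\ge0}\frac{\beta^j}{j!}\big(Hk(H\,\cdot)\big)^{*j},\tag{7}$$
where the zeroth convolution power is $\delta_0$. This is a finite real measure on $[0,\infty)$ with
$$\int e^{i\omega t}\nu_{k,\beta,H}(dt)=e^{\beta\Phi_k(\omega/H)}.$$
Its total variation $\|\nu_{k,\beta,H}\|$ does not depend on $H$. Let $\psi(\omega)=\frac12\min\{\omega^2,1\}$.

**Lemma 6.** *Let $k(x)=\frac2\pi(\sin x-x\cos x)/x^3$ and $k_\rho(x)=k(x)(1-x/\rho)_+$.*

*(a) $\operatorname{Re}\Phi_k=-\psi$ on $\mathbb R$, and $\Phi_k$ equals (4) on $(-1,1)$.*

*(b) $-\operatorname{Re}\Phi_{k_\rho}\le\psi$, and $\mu_\rho:=\int_0^\infty xk_\rho(x)\,dx\to2/\pi$ as $\rho\to\infty$.*

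*(c) For fixed $\rho$, $\|\nu_{k_\rho,-\beta,H}\|\le e^{(1/2+o(1))\beta}$ as $\beta\to\infty$.*

*Proof.* (a) We have $k(x)=\frac1\pi\int_0^1(1-u^2)\cos(ux)\,du$ and $k\in L^1$. Fourier inversion gives $\int_0^\infty k(x)\cos(\omega x)\,dx=\frac12(1-\omega^2)_+$, which proves the first claim. For $z>0$,
$$\int_0^\infty e^{-zx}k(x)\,dx=\frac1\pi\int_0^1\frac{(1-u^2)z}{z^2+u^2}\,du=\frac1\pi\Big((1+z^2)\Big(\frac\pi2-\arctan z\Big)-z\Big).$$
Continue this identity to the right half of the unit disc and let $z\to-i\omega$. This gives (4).

(b) The function $(1-|x|/\rho)_+$ is the characteristic function of a symmetric random variable $\zeta$. Hence
$$-\operatorname{Re}\Phi_{k_\rho}(\omega)=\mathbb E\big[\tfrac12\psi(\zeta+\omega)+\tfrac12\psi(\zeta-\omega)-\psi(\zeta)\big].$$
This is at most $1/2$ because $0\le\psi\le1/2$. It is at most $\omega^2/2$ because $\psi(u)-u^2/2$ is concave. Since $xk(x)=-\frac2\pi(\sin x/x)'$, integration by parts gives
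$$\mu_\rho=\frac2\pi\Big(1-\frac1\rho\int_0^\rho\frac{\sin x}x\,dx\Big)\to\frac2\pi .$$

(c) In the convolution algebra $\mathbb C\delta_0+L^1(\mathbb R)$, the spectral radius of an element is the supremum of the modulus of its Fourier transform. For $\nu_{k_\rho,-1,1}$, this is at most $e^{1/2}$ by (b). Gelfand's formula proves the claim for integer $\beta$, and the fractional part contributes a bounded factor. ∎

**Binomial estimators of exponentials.** The next lemma transfers the Gaussian picture to binomial data.

**Lemma 7.** *Let $x=K/l$, $\tau=x(1-x)$ and $Y(z)=e^{-xz}\Lambda_{l,K}(z)$.*

*(a) If $|z|<l/7$, then $|Y(z)|\le1+\exp\{\tau|z|^2/(2(l-7|z|))\}$.*

*(b) As $l\to\infty$, $(Y(\sqrt l\,w)-e^{-\tau w^2/2})/w^2\to0$ uniformly in $K$ and in bounded $w\in\mathbb C$.*

*Proof.* Comparing coefficients shows that $z\Lambda''-(l+z)\Lambda'+K\Lambda=0$. Hence $zY''+((2x-1)z-l)Y'-\tau zY=0$. The numbers $c_j=Y^{(j)}(0)$ therefore satisfy $c_0=1$, $c_1=0$ and
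$$(l-j)c_{j+1}=j\big((2x-1)c_j-\tau c_{j-1}\big).\tag{8}$$
Also $|c_j|\le2^j$ by Leibniz's rule, since all derivatives of $\Lambda$ at $0$ lie in $[0,1]$.

(a) Put $l'=l-6|z|$ and $D(u)=\exp\int_0^u\tau t/(l'-t)\,dt$. Its derivatives at $0$ satisfy $d_0=1$, $d_1=0$ and $l'd_{j+1}=j(d_j+\tau d_{j-1})$. By (8) and induction, $|c_j|\le d_j$ for $j\le6|z|$. These terms of the Taylor series of $Y$ contribute at most
$$D(|z|)\le\exp\{\tau|z|^2/(2(l'-|z|))\}.$$
The others contribute at most $\sum_{j>6|z|}(2|z|)^j/j!\le e^{-6|z|+2e|z|}\le1$.

(b) For $\tilde c_j=l^{j/2}c_j$, recurrence (8) reads
$$(1-j/l)\tilde c_{j+1}=j\big((2x-1)l^{-1/2}\tilde c_j-\tau\tilde c_{j-1}\big).$$
By induction, each Taylor coefficient of $Y(\sqrt l\,w)-e^{-\tau w^2/2}$ tends to $0$ uniformly in $K$. The first two are exactly $0$. By (a), these functions are uniformly bounded on each disc for large $l$. Cauchy's estimates finish the proof. ∎

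### A.2 Proof of Lemma 1

Let $\lambda=\alpha/\sigma^2=o(n)$ and use $B_-\le e^{-\lambda B}/\lambda$. By convexity, $\mathbb E[e^{-\lambda B}]$ can only increase if the losses are replaced by bits with the same means. It can only increase again if $m$ is lowered to $\pi_{\rm p}q+\alpha$. Then $v\le(1+o(1))\sigma^2$ by (2). Bernstein's bound on the moment generating function gives
$$\mathbb E[B_-]\le\frac1\lambda\exp\Big(-\lambda\alpha+\frac{\lambda^2v}{2(1-\lambda/(3n))}\Big)\le\sigma e^{-(1/2+o(1))\alpha^2/\sigma^2}.$$
Conversely, $\mathbb E[B_-]\ge\sigma\Pr\{B\le-\sigma\}$. Apply (6) at $(q_0,m_0+\alpha)$ and let $\epsilon\to0$. ∎

### A.3 Proof of Lemma 3

Here $a=\alpha/\sigma_0$. The data form a vector $w$ of $n_{\rm p}+n_{\rm u}$ bits.

**Step 1: square roots of likelihoods.** Write $q_0=\sin^2\theta_{\rm p}$ and $m_0=\sin^2\theta_{\rm u}$ with angles in $(0,\pi/2)$, and set
$$d_{\rm p}=-\frac{\pi_{\rm p}\sin2\theta_{\rm p}}{4\sigma_0n_{\rm p}},\qquad d_{\rm u}=\frac{\sin2\theta_{\rm u}}{4\sigma_0n_{\rm u}}.$$
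Give bit $j$ the pair $(\theta_j,d_j)$ of its sample, and put $\theta_j(t)=\theta_j+d_jt$. Then $\sum_jd_j^2=1/4$ and $d_j=O(\sigma)$. Moreover,
$$r(t):=\sin^2\theta_{\rm u}(t)-\pi_{\rm p}\sin^2\theta_{\rm p}(t)=\sigma_0t+O(\sigma^2t^2).\tag{9}$$
For real $t$, define the unit vector
$$e_t(w)=\prod_j(\sin\theta_j(t))^{w_j}(\cos\theta_j(t))^{1-w_j}.$$
Let $S=\sum_jd_j\xi_j$ with independent uniform signs $\xi_j$. Then
$$\langle e_t,e_{t'}\rangle=\prod_j\cos(d_j(t-t'))=\mathbb E[e^{i(t-t')S}].\tag{10}$$
Since $\mathbb E[e^{uS}]\le e^{u^2/8}$, averaging over a Gaussian $u$ gives
$$\mathbb E[e^{\lambda S^2}]\le(1-\lambda/2)^{-1/2}\quad\text{for }0\le\lambda<2.\tag{11}$$
The same bound holds when a term of $S$ is removed.

**Step 2: extrapolation to $t=-1$.** Fix a small $\eta>0$ and a large $\rho$, and set
$$t_0=(1+\eta)a,\qquad H=\frac{t_0+1}{2(1-\eta)\mu_\rho},\qquad\beta=2(1-\eta)H^2 .$$
Let $\nu$ be $\nu_{k_\rho,-\beta,H}$ translated to the right by $t_0$, and let $Q=\int e_t\,\nu(dt)$. Since $\beta\mu_\rho/H=t_0+1$,
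$$F(\omega):=\int e^{i\omega(t+1)}\nu(dt)=\exp\Big(-\beta\int_0^\rho\Big(e^{i\omega x/H}-1-\frac{i\omega x}H\Big)k_\rho(x)\,dx\Big).$$
Lemma 6(b) and differentiation under the integral give
$$|F(\omega)|\le e^{(1-\eta)\omega^2},\qquad|(\log F)'(\omega)|\le C|\omega|,\qquad|\operatorname{Im}(\log F)'(\omega)|\le C\omega^2/H.\tag{12}$$
In particular, $|F(\omega)|\ge e^{-C\omega^2}$. By (10), (11) and Jensen's inequality, $\|Q\|^2=\mathbb E|F(S)|^2$ lies in $[c,C]$.

Fix a bit $j$. Put $\vartheta=\theta_j(-1)$, $S'=S-d_j\xi_j$ and $F_\pm=F(S'\pm d_j)$. Applying (10) to the other bits,
$$\sum_ww_jQ(w)^2=\mathbb E\Big|\int\sin\theta_j(t)\,e^{i(t+1)S'}\nu(dt)\Big|^2=\frac14\,\mathbb E\big|e^{i\vartheta}F_+-e^{-i\vartheta}F_-\big|^2 .$$
Also $\|Q\|^2=\frac12\mathbb E[|F_+|^2+|F_-|^2]$. Expanding the square yields
$$\sum_w(w_j-\sin^2\vartheta)Q(w)^2=\frac{\cos2\vartheta}4\,\mathbb E|F_+-F_-|^2+\frac{\sin2\vartheta}2\,\mathbb E\operatorname{Im}(F_+\overline{F_-}).$$
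By (11), the variable $(1+|S'|)^2e^{2(1-\eta)(1+|S'|)^2}$ has bounded mean. By (12), the right side is therefore $O(d_j^2+|d_j|/H)=o(\sigma)$.

The statistic $B$ is a linear combination of the bits with total absolute weight $1+\pi_{\rm p}$. With (9), we obtain
$$\sum_wB(w)Q(w)^2=r(-1)\|Q\|^2+o(\sigma)\le-c\sigma.\tag{13}$$

**Step 3: truncation.** Let $J=H\alpha^{2/3}/\sigma$. Then $J/\beta\to\infty$, and eventually $J\ge\sigma^{-1/3}$. Obtain $\nu'$ from $\nu$ by keeping only the terms $j\le J$ in (7). Since $\sum_{j>J}u^j/j!\le e^{eu-J}$ for $u\ge0$,
$$\|\nu-\nu'\|\le e^{C\beta-J}=o(\sigma).$$
Thus $Q'=\int e_t\,\nu'(dt)$ is within $o(\sigma)$ of $Q$. As $|B|\le1$, the bound (13) also holds for $Q'$, with a smaller $c$.

The measure $\nu'$ is supported on $I=[t_0,\,t_0+\rho\alpha^{2/3}/\sigma]$. For $t\in I$, each $\theta_j(t)$ is within $O(\alpha^{2/3})$ of $\theta_j$, and so lies in $(0,\pi/2)$.

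**Step 4: the square is a signed mixture.** For $t,t'\in I$ we have
$$e_t(w)e_{t'}(w)=\langle e_t,e_{t'}\rangle\,P_{t,t'}(w),$$
where under $P_{t,t'}$ the bits are independent with odds $\tan\theta_j(t)\tan\theta_j(t')$. Each bit mean lies between its values at $t$ and $t'$. As $d_{\rm p}<0<d_{\rm u}$, it follows from (9) that $P_{t,t'}$ has $r\ge r(t_0)\ge\alpha$ eventually. Its parameters are within $\sqrt\alpha$ of the base point, so it is one of the binary models in the lemma.

Let $b_{\max}$ be the maximum of $|b|$ over those models. Since $T\ge0$,
$$c\sigma\le\sum_w(T(w)-B(w))Q'(w)^2=\iint\langle e_t,e_{t'}\rangle\,b(P_{t,t'})\,\nu'(dt)\nu'(dt')\le b_{\max}\|\nu'\|^2 .$$
By Lemma 6(c), $b_{\max}\ge\sigma e^{-(1+o(1))\beta}$. Finally,
$$\frac{\beta}{a^2}\to\frac{(1+\eta)^2}{2(1-\eta)\mu_\rho^2},$$
which tends to $\pi^2/8$ as $\eta\to0$ and $\rho\to\infty$. ∎

### A.4 Proof of Theorem 2

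The lower bound follows from Lemma 3 by letting $\epsilon\to0$. For the upper bound, first fix $\epsilon$ and use the notation of Section 3. Let $T$ be the output of Algorithm 1. We will use
$$|\hat f(\omega)|\le\frac2{\pi\omega^2},\qquad\int|\hat f|=W,\qquad \frac Hs=O(\alpha n)=o(n).$$

Call a quantity *negligible* if its modulus is $O(e^{-c\alpha/\sigma^2})$. Under (3), $\alpha/\sigma^2$ grows faster than $H^2+\log(1/\sigma)$. Hence a negligible quantity is $o(se^{-H^2/2})$, and it stays negligible when multiplied by $e^{CH^2}$.

**Step 1: the mean of $h$.** Let $\nu=\nu_{k,H^2,H}$. It is supported on $[0,\infty)$, and $f$ vanishes on $[a,\infty)$. So for $x\ge a$,
$$0=\int f(x+t)\,\nu(dt)=\int_{\mathbb R}\hat f(\omega)e^{H^2\Phi_k(\omega/H)}e^{i\omega x}\,d\omega .$$
By Lemma 6(a), the part of this integral over $|\omega|>H$ has modulus at most $\frac4{\pi H}e^{-H^2/2}$. The part over $[-H,H]$ therefore obeys the same bound.

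If $K\sim{\rm Bin}(l,q)$, then $\mathbb E[\Lambda_{l,K}(z)]=\sum_{j\le l}(qz)^j/j!$. For imaginary $z$ with $|z|\le l/e^2$, this differs from $e^{qz}$ by at most $|z|^{l+1}/(l+1)!\le e^{-l}$. By independence, the product of the two $\Lambda$ factors in (5) has mean within $3e^{-n/2}$ of $e^{i\omega r/s}$. Taking $x=r/s$ and using $|e^{H^2\Phi}|\le1$, we get
$$|\mathbb E[h]|\le\frac{4s}{\pi H}e^{-H^2/2}+6e^{-n/2}=o(se^{-H^2/2})\quad\text{uniformly over }r\ge\alpha.\tag{14}$$

**Step 2: the values of $h$.** Let $\hat q=K/l_{\rm p}$, $\hat m=M/l_{\rm u}$ and
$$\hat v=\frac{\pi_{\rm p}^2\hat q(1-\hat q)}{l_{\rm p}}+\frac{\hat m(1-\hat m)}{l_{\rm u}}.$$
Write the product of the $\Lambda$ factors as $e^{i\omega B_1/s}\,\mathcal Y(\omega)$. Lemma 7(a) gives
$$|\mathcal Y(\omega)|\le4\exp\{(1+o(1))\hat v\omega^2/(2s^2)\}\quad\text{for }|\omega|\le H.\tag{15}$$
Since $\hat v\le Cs^2$, we have $|h|\le8e^{CH^2}$ for every sample.

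Now suppose $|B_1|\le3\sqrt\alpha$. The estimates below are uniform over such samples. By (2), $\hat v/s^2\le1-\epsilon+o(1)$. Put $\lambda^2=1-\hat v/s^2\in[0,1]$ and
$$\Delta(\omega)=e^{H^2\Phi(\omega/H)-i(a-1)\omega}\,\mathcal Y(\omega)\,\mathbf 1\{|\omega|<H\}-e^{-\lambda^2\omega^2/2}.$$
By (4) and (15), eventually $|\Delta|\le5$. For bounded $\omega$, (4) also gives
$$H^2\Phi(\omega/H)=i(a-1)\omega-\omega^2/2+O(|\omega|^3/H).$$
Together with Lemma 7(b), this shows that $\Delta(\omega)/\omega^2\to0$ uniformly on bounded sets. Hence $\int|\hat f\Delta|\to0$. With $Z$ a standard normal variable, Fourier inversion gives
$$h/s=\mathbb E_Z\big[f(B_1/s+a-1+\lambda Z)\big]+o(1).$$

We have $0\le(1-x)_+-f(x+a-1)\le2(1-W-x)_+$ for all $x$. Since $B_1/s\ge-W/2$ and $W\to\infty$, the tent may be replaced by the ramp at a cost of $o(1)$. This yields
$$B_1+h=\mathbb E_Z\big[\max\{B_1,\,s(1-\lambda Z)\}\big]+o(s)\ \ge\ s-o(s).\tag{16}$$
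So eventually $(B_1+h)_+=B_1+h$ in the first branch of Algorithm 1.

**Step 3: the bias.** By Hoeffding's inequality, $B_0$ and $B_1$ deviate from $r$ by $\sqrt\alpha/2$ or more with negligible probability.

If $r>2\sqrt\alpha$, then $T=B_1$ outside an event of negligible probability. By the bound on $|h|$, the bias is negligible.

If $\alpha\le r\le2\sqrt\alpha$, the event $|B_1|>3\sqrt\alpha$ has negligible probability. As $B_0$ is independent of $(B_1,h)$,
$$b=\Pr\{B_0\le\sqrt\alpha\}\,\mathbb E[h]+\Pr\{B_0>\sqrt\alpha\}\,\mathbb E[(B_1)_-]+\text{negligible}.$$
In the middle term, the first factor is negligible if $r\le\sqrt\alpha/2$, and the second is negligible otherwise. By (14), eventually
$$\mathfrak B_\alpha(T^*)\le se^{-H^2/2}=\sigma\exp\{-((1-\epsilon)^2\pi^2/8+o(1))\alpha^2/\sigma^2\}.$$

**Step 4: the second moment.** By (16), both branches satisfy
$$|T-B_1|\le\mathbb E_Z\big[(s(1+|Z|)-B_1)_+\big]+o(s).$$
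The variables $(B_1-r)/s$ are uniformly sub-Gaussian. Hence $\mathbb E[(T-B_1)^2]$ is $O(\sigma^2)$ for $r\ge0$, with a constant that is eventually independent of $\epsilon$. It is $o(\sigma^2)$ for $r\ge\alpha$, because then $r/s\to\infty$.

Let $B'$ be the unbiased estimator of $r$ computed from all the bits. Then $\mathbb E[(B_1-B')^2]\le C\epsilon\sigma^2$, with $C$ depending only on $\pi_{\rm p}$. The conditional mean of $T-B'$ given the data is $T^*-B$. By Jensen's inequality,
$$\mathbb E[(T^*-B)^2]\le2\,\mathbb E[(T-B_1)^2]+2C\epsilon\sigma^2 .$$
Letting $\epsilon\to0$ slowly enough proves all the claims. ∎

### A.5 Proof of Theorem 4

For any $T$,
$${\rm MSE}(A+T)-{\rm MSE}(\widehat R)=\mathbb E[(T-B)^2]+2\operatorname{Cov}(T-B,\widehat R).\tag{17}$$

(a) Take $T=B_+$, so that $T-B=B_-$. Since $BB_-=-B_-^2$, the right side of (17) equals
$$-\mathbb E[B_-^2]-2r\,\mathbb E[B_-]+2\operatorname{Cov}(B_-,A).$$
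Symmetry of the loss gives $B=A+\widehat R^-_{\rm u}-\pi_{\rm p}$, and $\widehat R_{\rm u}^-$ is independent of $A$. Hence $\mathbb E[B_-\mid A]$ is non-increasing in $A$, and the covariance is at most zero.

(b) Start from the binary model $(q_0,m_0+\alpha)$ and tilt the law of the data by $e^{\lambda\widehat R}$, for $0\le\lambda\le1/\sigma$. Here $\widehat R=\pi_{\rm p}+\widehat R_{\rm u}^--2\pi_{\rm p}\widehat R_{\rm p}^-$, so the bits remain independent, with
$$\frac{dm}{d\lambda}=\frac{m(1-m)}{n_{\rm u}},\qquad\frac{dq}{d\lambda}=-\frac{2\pi_{\rm p}q(1-q)}{n_{\rm p}}.$$
The parameters move by $O(\sigma)$, and $\alpha\le r\le\alpha+O(\sigma)$ throughout. Thus both the MSE hypothesis and (6) apply along the path.

The derivative of the bias is $b'(\lambda)=\operatorname{Cov}_\lambda(T-B,\widehat R)$. By (17) and $T\ge0$,
$$b'(\lambda)\le-\tfrac12\mathbb E_\lambda[(T-B)^2]\le-\tfrac12\sigma^2\,{\Pr}_\lambda\{B\le-\sigma\}.$$
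Integrating and using (6),
$$2\,\mathfrak B_\alpha(T)\ge b(0)-b(1/\sigma)\ge\tfrac12\sigma\,e^{-(1/2+o(1))\alpha^2/\sigma_0^2}.$$
Letting $\epsilon\to0$ finishes the proof. ∎

### A.6 Proof of Theorem 5

Theorem 2 gives $\kappa\le\pi^2/4$. So we may assume $L\ge36$ and $\delta:=(\kappa-1)/2\in(0,1)$. Choose $\epsilon$ with $(1-\epsilon)\kappa\ge1+\delta$, and put $a=\alpha/\sigma_0$. The hypothesis implies
$$|b|\le\sigma\exp\{-(1+\delta)\min\{r,L\alpha\}^2/(2\sigma_0^2)\}\quad\text{whenever }r\ge\alpha.\tag{18}$$
Apply Lemma 3 with margin $2\alpha$. As $\pi^2/2<5$, it gives a binary model $P^*$ within $o(1)$ of the base point, with $r\ge2\alpha$ and $|b|\ge\sigma e^{-5a^2}$. By (18), this model has $r<4\alpha$.

**Step 1: a subharmonic function.** Consider the exponential family through $P^*$ given by
$$dP_x=\mathcal Z(x)^{-1}\exp\{x\alpha(B-\alpha)/\sigma_0^2\}\,dP_0 .$$
Along it, $q$ and $m$ move at speed $O(\alpha)$. Hence $dr/dx=\alpha v/\sigma_0^2=(1+o(1))\alpha$ on bounded ranges around $P^*$. Choose the origin so that $P_0$ has $r=\alpha$. Then, uniformly for $0\le x\le L$,
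$$r(P_x)=\alpha+(1+o(1))\alpha x,\qquad\log\mathcal Z(x)=(1+o(1))a^2x^2/2 .$$
Eventually $P^*=P_{x^*}$ for some $x^*\in[1/2,4]$.

Define the subharmonic function
$$U(z)=a^{-2}\log\Big|\sigma^{-1}\,\mathbb E_0\big[(T-B)\exp\{z\alpha(B-\alpha)/\sigma_0^2\}\big]\Big|,\qquad z\in\mathbb C .$$
For real $x$, the expectation equals $\mathcal Z(x)\,b(P_x)$. Hence $U(x^*)\ge-5$, and (18) gives
$$U(x)\le-\delta x^2/2+o(1)\quad\text{for }0\le x\le L.\tag{19}$$
Non-negativity gives $\mathbb E_x|T-B|\le\mathbb E_x[T]+\mathbb E_x|B|=O(\alpha)$ on the same range. As $\log(\alpha/\sigma)=o(a^2)$, it follows that
$$U(z)\le(\operatorname{Re}z)^2/2+o(1)\quad\text{for }0\le\operatorname{Re}z\le L.\tag{20}$$

**Step 2: the maximum principle.** On the quarter disc $\{|z|<L,\ 0<\arg z<\pi/2\}$, consider the bounded harmonic function
$$V(z)=\frac\delta\pi\operatorname{Im}\Big(z^2\log\frac z{iL}\Big)+\frac{2L^2}\pi\arg\frac{L^2+z^2}{L^2-z^2}.$$
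It equals $-\delta x^2/2$ on the real side and $0$ on the imaginary side. On the arc it is at least $L^2/2$. By (19), (20) and the maximum principle, $U\le V+o(1)$ inside. On the ray $\arg z=\pi/4$, this gives
$$U(z)\le\frac{|z|^2}\pi\Big(4-\delta\log\frac L{|z|}\Big)+o(1).$$
The same holds on the ray $\arg z=-\pi/4$, because $U(\bar z)=U(z)$.

Let $\Gamma=(\delta\log(L/6)-4)/\pi$, and suppose $\Gamma>0$. On the boundary of the sector $\{|z|<6,\ |\arg z|<\pi/4\}$, we have $U\le18+o(1)$ by (20). On the two boundary segments with $1\le|z|\le6$, we have $U\le-\Gamma+o(1)$. Seen from any point of $[1/2,4]$, these segments have harmonic measure at least some absolute constant $c_0>0$. Therefore
$$-5\le U(x^*)\le18-c_0\Gamma+o(1).$$
In every case $\Gamma\le23/c_0$. Since $\log(L/6)\ge\frac12\log L$, we conclude that $\kappa-1=2\delta\le C/\log L$ for an absolute constant $C$. ∎
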